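\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\K}{\mathbf K}
\newcommand{\cov}{\mathbf H}
\newcommand{\B}{\mathbf B}
\newcommand{\V}{\mathbf V}
\newcommand{\Id}{\mathbf I}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\W}{\mathcal W}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\err}{\mathcal E}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
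\newcommand{\he}{\mathrm{he}}
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Power-Law Spectrum of Deep Convolutional Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Theories of neural scaling laws assume that the features of a network have a power-law spectrum. Paquette, Xiao and Zhu showed that this spectrum is inherited from the data, up to logarithms, for one dense layer with a polynomial activation and Gaussian inputs. We determine when it is inherited by deep random convolutional networks with activations such as ReLU and GELU, acting on non-Gaussian images. Consider a shift-invariant random image with $v$ pixels, $m$ colors and covariance eigenvalues of order $j^{-\alpha}$, and let $P$ be the ratio of the image area to the filter area. If $1<\alpha<1+1/m$, then at every fixed depth and every width above a power of $\log v$, the $j$-th eigenvalue of the feature covariance is of order $j^{-\alpha}$, with no logarithmic correction. This holds for $j\le P$ for every such image with bounded pixel values, and for $j\le\min\{v,P^{3/2}\}$ under a third-moment condition on the increments. For ReLU, both ranges are sharp up to logarithms. The condition on $\alpha$ is sharp too: for $1+1/m<\alpha<2$, wide ReLU networks on Gaussian images have the smaller exponent $1+3(\alpha-1)/(2+m(\alpha-1))$ at every depth. These statements come from a two-sided estimate of the spectral tail that is uniform in the width, the filter size and the resolution. The proof uses a small-ball argument at each spatial frequency, a sparse-grid approximation in position and color, and a moment estimate for high Hermite degrees.
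\end{abstract}

\noindent\textbf{Keywords.} random feature model, convolutional network, power-law spectrum, scaling law

\section{Introduction}

Solvable models of neural scaling laws derive the decay of the loss from the decay of a spectrum. The features are assumed to have covariance eigenvalues $\lambda_j\asymp j^{-\alpha}$, and $\alpha$ then enters the exponents of the theory \cite{bahri,lin,maloney,phases}. For raw images, such decay is an old observation \cite{field,ruderman}. A network, however, predicts from its hidden features, which are separated from the pixels by several nonlinear layers.

Paquette, Xiao and Zhu \cite{pxz} analyzed the first of these layers. For Gaussian data, a dense Gaussian weight matrix and a polynomial activation of degree $p$, they proved that the feature eigenvalues are of order $(\log^{p-1}(j+1)/j)^{\alpha}$. Their experiments suggest that in deeper networks the outcome depends on the architecture. On CIFAR-10, with a fitted exponent of $1.35$, four random dense ReLU layers lower the exponent to $0.95$ and a random VGG-style network lowers it to $1.05$, while a random ResNet-20 keeps it between $1.13$ and $1.34$. This leads to the question: \emph{when does a deep convolutional ReLU network keep the spectral exponent of its input?}

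We answer it for networks with random weights. Let the image have $v=N^2$ pixels and $m$ colors, let the filters have size $q\times q$, and put $P=(N/q)^2$. Theorem~\ref{thm:main} shows that the feature covariance $\K$ satisfies
\[
\lambda_j(\K)\asymp j^{-\alpha}\qquad\text{when}\qquad 1<\alpha<1+\frac1m\quad\text{and}\quad j\le\min\{v,P^{3/2}\}.
\]
The depth is arbitrary but fixed, and the constants do not depend on the width, the filter size or the resolution. Apart from its power spectrum, we require of the image only shift invariance and moment bounds. For filters of fixed size, such as $3\times3$, the conclusion holds for all $v$ eigenvalues and \emph{every} shift-invariant distribution of bounded images with this power spectrum.

The restrictions mark real transitions (Theorem~\ref{thm:tail} and Corollary~\ref{cor:sharp}). For $\alpha>1+1/m$, which means $\alpha>4/3$ for color images, the first layer of a wide ReLU network lowers the exponent to an explicit value and later layers leave it there. The restriction on $j$ gives a cube-root law for the filters. The first $v$ eigenvalues are preserved at every width if $q\le N^{1/3}$, and this fails if $q\ge N^{1/3+\delta}$.

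\paragraph{Related work}
Power laws in the hidden layers of vision models were measured in \cite{ghosh,rotman}. The spectrum of polynomial kernels on power-law Gaussian data is described in \cite{rizzi,wortsman}, and \cite{nakamuta} follows the exponent during the training of linear networks.

The spectra of infinitely wide convolutional networks have been studied for inputs that are uniform on a product of spheres or on a hypercube \cite{cagnetta,geifman,misiakiewicz}. In those models, disjoint patches are independent and the input has no power-law spectrum to inherit. Here the width is finite and the correlations between patches determine the answer.

Two known exponents reappear in our results. On a manifold of dimension $D$, ReLU kernels have eigenvalues of order $j^{-1-3/D}$ \cite{bietti}, and differentiable codes decay at least as fast as $j^{-1-2/D}$ \cite{stringer}. Our images need not lie near any low-dimensional manifold, but the number $D=m+2/(\alpha-1)$ plays the part of the dimension.

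The proofs borrow three ideas: the small-ball method of Koltchinskii and Mendelson \cite{km}, the sign symmetry of a random neuron as used by Hanin and Nica \cite{hanin}, and the allocation of resolution between two variables that underlies sparse grids \cite{bungartz}.

\paragraph{Comparison with \cite{pxz}}
A convolutional layer is the random feature model of \cite{pxz} with a block-circulant sketch. For this sketch we remove four hypotheses of their theorem at once: depth one, polynomial activation, Gaussian data and Gaussian weights. In exchange we assume shift invariance and $\alpha<2$, so their theorem is not a special case of ours. They identify the summation over infinitely many Hermite degrees as the obstacle to general activations. Our upper bounds use no Hermite expansion, which is also why they apply to non-Gaussian images and deep networks.

\paragraph{Notation}
Eigenvalues are listed in non-increasing order and padded with zeros. For a positive semidefinite matrix $\B$, we write $T_j(\B)=\sum_{i>j}\lambda_i(\B)$. The Euclidean norm of $y$ is $|y|$, and $\jb y=1+|y|$. For $t$ in the torus $\Lambda=(\mathbb Z/N\mathbb Z)^2$, $|t|$ is the $\ell^\infty$ distance to $0$. The positive constants $c,C$ may change from line to line. They, and the constants implicit in $\lesssim$ and $\asymp$, depend only on $\alpha$, $m$, the constant $C_X$ below, the depth, the activation and the laws of the weights and biases. They never depend on $N$, $q$, $d$ or $j$.

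\section{Main results}

An image is a map $X:\Lambda\to\R^m$, and $v=N^2$. Its Fourier coefficients and power spectrum are
\[
\hat X(k)=\frac1v\sum_{t\in\Lambda}X(t)e^{-2\pi\mathrm i\,k\cdot t/N},\qquad S(k)=\E\,\hat X(k)\hat X(k)^*,\qquad k\in\Lambda.
\]

\begin{definition}\label{def:image}
A random image $X$ is a \emph{power-law image} with exponent $\alpha\in(1,2)$ if its law is shift invariant and, for all $k,t\in\Lambda$,
\begin{gather}
C_X^{-1}(1+|k|)^{-2\alpha}\Id\preceq S(k)\preceq C_X(1+|k|)^{-2\alpha}\Id,\label{eq:spec}\\
\E|X(0)|^6\le C_X,\qquad \E\big[|X(0)|^6\,|X(t)-X(0)|^2\big]\le C_X\,\E|X(t)-X(0)|^2.\label{eq:mom}
\end{gather}
It has \emph{regular increments} if also $\E|X(t)-X(0)|^3\le C_X(\E|X(t)-X(0)|^2)^{3/2}$.
\end{definition}

The eigenvalues of $\cov=\frac1v\E[X^{\otimes2}]$ are those of the matrices $S(k)$, so \eqref{eq:spec} gives $\lambda_j(\cov)\asymp j^{-\alpha}$ for $j\le mv$. Condition \eqref{eq:mom} is automatic when the pixel values are bounded. A centered, shift-invariant Gaussian image with \eqref{eq:spec} satisfies \eqref{eq:mom} and has regular increments. We call it a \emph{Gaussian power-law image}.

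\begin{definition}\label{def:net}
Let $1\le q\le N$ and $Q=\{0,\dots,q-1\}^2$. Put $d_0=m$ and $d_1=\dots=d_L=d$. A \emph{random convolutional network} of depth $L$ and width $d$ is defined by $h^0=X$ and
\[
g^\ell=\W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=f(g^\ell)+\gamma_\ell h^{\ell-1},\qquad
(\W^\ell z)_a(t)=\frac1{q\sqrt{d_{\ell-1}}}\sum_{e\le d_{\ell-1}}\sum_{s\in Q}W^\ell_{aes}z_e(t+s).
\]
The residual coefficients $\gamma_\ell\in[0,1]$ are deterministic, and the residual term is absent for $\ell=1$. The weights $W^\ell_{aes}$ are i.i.d., symmetric and sub-Gaussian with positive variance. The biases $b^\ell_a$ are independent of them, i.i.d., symmetric and sub-Gaussian with a bounded density. The activation $f$ is Lipschitz, $f'$ has a version of bounded variation (which we fix), and
\begin{equation}\label{eq:odd}
f(y)-f(-y)=\kappa y\qquad\text{for some }\kappa\ne0.
\end{equation}
\end{definition}

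The assumptions on $f$ hold for ReLU, leaky ReLU, GELU, SiLU and softplus. A \emph{Gaussian ReLU network} is one with $f(y)=\max\{y,0\}$ and standard Gaussian weights and biases. We study the second-moment matrix of the flattened features,
\[
\K=\K^L,\qquad\K^\ell=\frac1{d_\ell v}\,\E_X\big[(h^\ell)^{\otimes2}\big].
\]
Centering is a rank-one perturbation, so it shifts the index of an eigenvalue by at most one. Throughout,
\[
\beta=\alpha-1,\qquad P=\frac{v}{q^2},\qquad D=m+\frac2\beta .
\]
\emph{With high probability} means with probability at least $1-Cv\exp(-cd^{\,2-\alpha})$ over the weights and biases. A width polylogarithmic in $v$ is therefore enough.

\begin{theorem}\label{thm:main}
Let $X$ be a power-law image with exponent $1<\alpha<1+1/m$, and consider any random convolutional network. With high probability,
\[
c\,j^{-\alpha}\le\lambda_j(\K)\le C\,j^{-\alpha}\qquad\text{for all }1\le j\le J,
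\]
where $J=P$. If $X$ has regular increments, one may take $J=\min\{v,P^{3/2}\}$. If in addition $d\le\sqrt P$, one may take $J=v$.
\end{theorem}

The next theorem covers the remaining values of the parameters. It estimates $T_j(\K)$, the variance that the first $j$ principal components leave unexplained. Two factors measure its excess over $j^{-\beta}$, one due to the colors and one due to the patches:
\[
\Gamma_j=\min\{d,j^{m/D}\}^{\beta-1/m},\qquad \Pi_j=\left(\frac{\min\{d,j/P\}}{\sqrt P}\right)^{\beta}.
\]

\begin{theorem}\label{thm:tail}
Let $X$ be a power-law image with exponent $\alpha\in(1,2)$, $\alpha\ne1+1/m$. With high probability, $\tr\K\lesssim1$ and the following hold for all $j\ge1$.
\begin{enumerate}[label=(\roman*)]
\item $T_j(\K)\lesssim j^{-\beta}(1+\Gamma_j)+P^{-\beta}$ and $T_j(\K)\lesssim(d/j)^\beta$.
\item If $X$ has regular increments, then $T_j(\K)\lesssim j^{-\beta}(1+\Gamma_j+\Pi_j)$.
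\item For a Gaussian power-law image, a Gaussian ReLU network and $j\le v/2$,
\[
T_j(\K)\gtrsim j^{-\beta}\left(1+\Gamma_j+\frac{\Pi_j}{\log^{3\alpha/2}(j+1)}\right).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[The thresholds are sharp]\label{cor:sharp}
For a Gaussian ReLU network, each of the following holds with high probability.
\begin{enumerate}[label=(\alph*)]
\item Let $1+1/m<\alpha<2$ and let $X$ be a Gaussian power-law image. Then $\lambda_j(\K)\asymp j^{-\alpha}\Gamma_j$ for all $j\le\min\{v/2,P^{3/2}\}$. In particular, if also $j\le d^{D/m}$, then
\[
\lambda_j(\K)\asymp j^{-1-3/D},\qquad\text{and}\qquad 1+3/D<\alpha.
\]
\item Let $\alpha<1+1/m$, $d\le q^2/4$ and $j=\lceil Pd\rceil$. For every Gaussian power-law image,
\[
\lambda_j(\K)\gtrsim j^{-\alpha}\,(j/P^{3/2})^{\beta}\log^{-C}(j+1).
\]
\item For $\alpha,d,j$ as in (b), there is a power-law image, with $C_X$ depending only on $\alpha$ and $m$, for which
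\[
\lambda_j(\K)\gtrsim j^{-\alpha}\,(j/P)^{\beta}\log^{-C}(j+1).
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Filter size]
Let $\alpha<1+1/m$. If $q$ is bounded, then $P\asymp v$, and the proof of Theorem~\ref{thm:main} gives $\lambda_j(\K)\asymp\lambda_j(\cov)$ for all $j\le mv$, with no condition on the increments. With regular increments, $J=v$ as long as $q\le N^{1/3}$. Conversely, part (b) with $d=\lfloor q^2/4\rfloor$ gives an index $j\asymp v$ at which $j^\alpha\lambda_j(\K)\gtrsim(q^3/N)^\beta\log^{-C}N$.
\end{remark}

\begin{remark}[Capacity condition]
In the setting of Theorem~\ref{thm:main}, $\tr\K(\K+\lambda\Id)^{-1}\asymp\lambda^{-1/\alpha}$ for $J^{-\alpha}\le\lambda\le1$. Indeed, with $j=\lfloor\lambda^{-1/\alpha}\rfloor$, the trace lies between $j\lambda_j(\K)/(\lambda_j(\K)+\lambda)$ and $j+T_j(\K)/\lambda$. So in this range the capacity condition behind the rates for ridge regression \cite{cdv} holds for the deep features, with the exponent of the pixels.
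\end{remark}

\subsection{Discussion}

\paragraph{Where the thresholds come from}
The following picture is heuristic, but it guides the proofs. A network multiplies the fine detail of an image by the gates $f'(g)$, which depend mostly on the local color. For ReLU, as a random function of $m$ variables, a gate has a spectrum of order $i^{-1-1/m}$. The feature spectrum consists roughly of products $j^{-\alpha}i^{-1-1/m}$, and the data dominate when $\alpha<1+1/m$.

Within one patch, the image differs from a constant by about $\rho=P^{-\beta/2}$. A fraction $\rho$ of the neurons have their kink in that range, and each has a nonlinear part of variance $\rho^2$. This mass $\rho^3$ is spread over many directions. It overtakes the inherited tail $j^{-\beta}$ at $j=P^{3/2}$.

\paragraph{Beyond random weights}
A weaker upper bound holds for all weights, including trained ones.

\begin{proposition}\label{prop:trained}
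Let $X$ be a power-law image. Fix arbitrary weights and biases such that $d^{-1/2}|h^L(x)-h^L(x')|\le\mathsf L\,|x-x'|$ for all images $x,x'$. Then $T_j(\K)\lesssim\mathsf L^2j^{-2/D}$ for $1\le j\le P$.
\end{proposition}

\paragraph{Scope and limitations}
The network has periodic boundary conditions and no strides, pooling or normalization, and the constants depend on the depth. The results therefore do not predict the slopes measured on $32\times32$ images in \cite{pxz}. The exponents fitted there for CIFAR-10, $1.29$ and $1.35$ depending on the window, lie on both sides of the threshold $4/3$. Sharpness is proved only for Gaussian ReLU networks, and smooth activations may do better. For $P^{3/2}\ll j\ll Pd$ we determine the tail sums up to logarithms, but not the individual eigenvalues.

\paragraph{Open questions}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{The critical exponent.} At $\alpha=1+1/m$ the heuristic above suggests a logarithmic correction.
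\item \emph{Growing depth.} What happens when pooling enlarges the receptive field geometrically over $\log N$ layers?
\item \emph{Training.} Which exponents allowed by Proposition~\ref{prop:trained} does gradient descent produce?
\end{enumerate}

\section{Warm-up: a random layer cannot steepen the spectrum}

The lower bound in Theorem~\ref{thm:main} uses only shift invariance and \eqref{eq:odd}. Here and below we may assume that $d$ exceeds any given constant, since the probability bounds are otherwise trivial.

\begin{proposition}\label{prop:lower}
Let $X$ be any shift-invariant image with $\E|X(0)|^2<\infty$. With probability at least $1-Cve^{-cd}$, for all integers $j\ge1$,
\[
\lambda_j(\K)\gtrsim\lambda_j(\cov)\qquad\text{and}\qquad T_j(\K)\gtrsim T_{Cj}(\K^1).
\]
\end{proposition}

\begin{proof}
For fixed weights, the law of $h^\ell$ is shift invariant. Hence $\K^\ell$ is unitarily equivalent to the direct sum over $k\in\Lambda$ of the blocks $\K^\ell(k)=d_\ell^{-1}\E_X\,\hat h^\ell(k)\hat h^\ell(k)^*$. We claim that, for a small constant $c_0$ and each $\ell$ and $k$, with probability at least $1-e^{-cd}$,
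\begin{equation}\label{eq:block}
\lambda_i(\K^\ell(k))\ge c\,\lambda_i(\K^{\ell-1}(k))\qquad\text{for all }i\le c_0d.
\end{equation}
Condition on the layers below $\ell$. The nonzero eigenvalues of $\K^\ell(k)$ are those of the quadratic form
\[
\mathcal Q_\ell(\psi)=\frac1{d_\ell}\sum_a\big|\E_X[\hat h^\ell_a(k)\,\psi]\big|^2
\]
on the complex square-integrable functions $\psi$ of $X$. Let $\mathcal V$ be spanned by the top $r$ eigenvectors of $\mathcal Q_{\ell-1}$, where $r$ is the smaller of $\lfloor c_0d\rfloor$ and the rank of $\mathcal Q_{\ell-1}$.

\medskip\noindent\textit{Step 1: One test function.}
Fix $\psi\in\mathcal V$ with $\mathcal Q_{\ell-1}(\psi)=1$. Put $\zeta_a=\E_X[\hat h^\ell_a(k)\psi]$ and
\[
\xi_a=\E_X[\hat g^\ell_a(k)\psi]=b^\ell_a\,\mathbf 1_{k=0}\,\E_X\psi+\frac1{q\sqrt{d_{\ell-1}}}\sum_{e,s}W^\ell_{aes}\,e^{2\pi\mathrm i\,k\cdot s/N}\,\E_X[\hat h^{\ell-1}_e(k)\psi].
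\]
This is a linear combination of independent symmetric variables of bounded kurtosis. Thus $\E|\xi_a|^2$ is at least the variance of one weight, and $\E|\xi_a|^4\lesssim(\E|\xi_a|^2)^2$. The Paley--Zygmund inequality gives $\prob(|\xi_a|\ge c)\ge c$.

Reversing the signs of the weights and the bias of channel $a$ turns $\zeta_a$ into a variable $\zeta_a^-$ with the same law. The residual term does not change, so \eqref{eq:odd} gives $\zeta_a-\zeta_a^-=\kappa\xi_a$. Therefore, for a constant $\tau>0$,
\begin{equation}\label{eq:smallball}
\prob\big(\max\{|\mathrm{Re}\,\zeta_a|,|\mathrm{Im}\,\zeta_a|\}\ge\tau\big)\ge2\tau.
\end{equation}

\noindent\textit{Step 2: All test functions.}
The functionals $\psi\mapsto\zeta_a$, $a\le d$, are independent random points in the dual of $\mathcal V$, which has real dimension $2r$. For each $\psi$, the event in \eqref{eq:smallball} says that this point lies in a union of four half-spaces. If $c_0$ is small, Lemma~\ref{lem:vc} shows that with probability at least $1-e^{-cd}$, for every normalized $\psi\in\mathcal V$, the event occurs for at least $\tau d$ channels. Then $\mathcal Q_\ell\ge\tau^3\mathcal Q_{\ell-1}$ on $\mathcal V$, and \eqref{eq:block} follows from the min--max principle.

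\medskip\noindent\textit{Step 3: Conclusion.}
Take a union bound over $k$ and $\ell$ and iterate \eqref{eq:block}. The blocks of $\K^0=\cov/m$ have size $m\le c_0d$, which proves the first assertion. The blocks of $\K^1$ have size $d$. So if $\K^1$ has $n$ eigenvalues of size at least $\lambda$, then $\K$ has at least $n/A$ eigenvalues of size at least $c\lambda$, where $A=\lceil2/c_0\rceil$. That is, $\lambda_{\lceil n/A\rceil}(\K)\ge c\lambda_n(\K^1)$. Summing over $n>Aj$ proves the second assertion.
\end{proof}

\section{General case: low-rank approximation of the features}

In this section $X$ is a power-law image and $m\beta\ne1$. By \eqref{eq:spec} and $1<\alpha<2$,
\begin{equation}\label{eq:incr}
\E|X(t)-X(0)|^2\lesssim\sum_{k}\min\Big\{1,\frac{|k|^2|t|^2}{v}\Big\}(1+|k|)^{-2\alpha}\lesssim\Big(\frac{|t|^2}v\Big)^\beta.
\end{equation}
For real $R\ge1$, cut $\{0,\dots,N-1\}$ into intervals of length $\lceil N/\sqrt R\rceil$, the last one possibly shorter. Let $\G_R$ be the product partition of $\Lambda$, and let $[t]_R$ be the first corner of the box containing $t$. There are at most $4R$ boxes, each of diameter less than $N/\sqrt R$. In particular, $\E|X(t)-X([t]_R)|^2\lesssim R^{-\beta}$.

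Set $p=d^{1-\beta}$. For a vector $\xi\in\R^{d_\ell}$ that depends on the weights and biases, define
\[
\nn\xi_r=\big\|d_\ell^{-1/2}|\xi|\big\|_{L^r},\qquad\nn\xi=\nn\xi_{2p},
\]
where the $L^r$ norm is over the weights and biases only. Let $F=(F_t)_{t\in\Lambda}$ be a family of $\R^d$-valued functions of the image, the weights and the biases. We say that $F$ has \emph{rank at most $j$} if, for all weights and biases, its $dv$ coordinates span a space of dimension at most $j$ of functions of $X$. Put
\[
\|F\|_*^2=\frac1v\sum_t\E_X\nn{F_t}^2,\qquad\err_j(F)=\inf\{\|F-F'\|_*:\ F'\text{ has rank at most }j\}.
\]
Then $\err_{j+j'}(F+G)\le\err_j(F)+\err_{j'}(G)$. Since $\K$ is the Gram matrix of the functions $(dv)^{-1/2}h^L_a(t)$, the Eckart--Young theorem and Minkowski's inequality give
\begin{equation}\label{eq:ey}
\|T_j(\K)\|_{L^p}\le\err_j(h^L)^2.
\end{equation}

We first show that, in the norm $\nn\cdot$, the derivative of the network is H\"older continuous of order $1/2$ down to the scale $d^{-\beta}$. Let $\Phi(x)\in\R^d$ be the value of $h^L$ at the pixel $0$ for the input $x$. Thus $h^L(t)=\Phi(x_t)$, where $x_t=X(t+\cdot)$. Write $f[y,y']=\int_0^1f'(y'+\tau(y-y'))\,\mathrm d\tau$. For images $x,x',z$, define
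\[
\dot h^0=z,\qquad\dot h^\ell=f[g^\ell(x),g^\ell(x')]\odot\W^\ell\dot h^{\ell-1}+\gamma_\ell\dot h^{\ell-1},\qquad\mathcal J(x,x')z=\dot h^L(0),
\]
where $\odot$ is the entrywise product, and put $\mathcal J(u)=\mathcal J(u,u)$. The map $\mathcal J(x,x')$ is linear, and by induction on the layers
\begin{equation}\label{eq:dd}
\Phi(x)-\Phi(x')=\mathcal J(x,x')(x-x').
\end{equation}
Finally, let $(\A\phi)(t)=\frac12\phi(t)+\frac1{2q^2}\sum_{s\in Q}\phi(t+s)$ and $\|z\|_r^r=(\A^L|z|^r)(0)$. This is an average of $|z(s)|^r$ over pixels with $|s|\le Lq$.

\begin{lemma}\label{lem:smooth}
Let $x,x',u,z$ be deterministic images.
\begin{enumerate}[label=(\alph*)]
\item $\nn{\Phi(0)}\lesssim1$ and $\nn{\mathcal J(x,x')z}\lesssim\|z\|_2$.
\item $\nn{(\mathcal J(x,x')-\mathcal J(u))z}^2\lesssim\big(\|x-u\|_3+\|x'-u\|_3+d^{-\beta}\big)\|z\|_3^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\ell$ and $t$. For a field $\xi$ determined by the layers below $\ell$, put
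\[
\nu(\xi)^2=\frac1{q^2d_{\ell-1}}\sum_{s\in Q}|\xi(t+s)|^2.
\]
Given those layers, the variables $(\W^\ell\xi)_a(t)$ are i.i.d.\ with sub-Gaussian norm $O(\nu(\xi))$. Apply Lemma~\ref{lem:bern} with $\Delta_a=1$, and then Minkowski's inequality over the lower layers. Since $p\le d$, we get
\begin{equation}\label{eq:lin}
\nn{(\W^\ell\xi)(t)}_{2r}^2\lesssim\|\nu(\xi)^2\|_{L^r}\lesssim\big(\A\,\nn{\xi(\cdot)}_{2r}^2\big)(t),\qquad r\in\{p,2p\}.
\end{equation}
The same lemma gives $\nn{b^\ell}\lesssim1$, and $\nn{\Phi(0)}\lesssim1$ follows by induction. Since $f'$ is bounded, induction also gives
\[
\nn{\dot h^\ell(t)}_{4p}^2\lesssim Z_\ell(t),\qquad Z_\ell=\A^\ell|z|^2.
\]
This proves (a). Applied to the pairs $(x,u)$ and $(x',u)$, the same bound shows that the fields $\xi^\ell=h^\ell(x)-h^\ell(u)$ and $\tilde\xi^\ell=h^\ell(x')-h^\ell(u)$ satisfy
\[
\nn{\xi^\ell(t)}_{4p}^2+\nn{\tilde\xi^\ell(t)}_{4p}^2\lesssim U_\ell(t),\qquad U_\ell=\A^\ell\big(|x-u|^2+|x'-u|^2\big).
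\]

For (b), let $\omega^\ell$ be the difference between the fields $\dot h^\ell$ for the pairs $(x,x')$ and $(u,u)$. Then $\omega^0=0$ and
\begin{equation}\label{eq:rec}
\omega^\ell=\Delta\odot\W^\ell\dot h^{\ell-1}+f'(g^\ell(u))\odot\W^\ell\omega^{\ell-1}+\gamma_\ell\omega^{\ell-1},\qquad\Delta=f[g^\ell(x),g^\ell(x')]-f'(g^\ell(u)).
\end{equation}
We have $|\Delta_a|\lesssim1$ and, by bounded variation, $\int|f'(b+y)-f'(b)|\,\mathrm db\lesssim|y|$. The bias has a bounded density, so integrating over $b^\ell_a$ alone gives
\[
\E_{b^\ell_a}\Delta_a(t)^2\lesssim|(\W^\ell\xi^{\ell-1})_a(t)|+|(\W^\ell\tilde\xi^{\ell-1})_a(t)|.
\]
The variable $Y_a=(\W^\ell\dot h^{\ell-1})_a(t)$ does not depend on this bias. By Cauchy--Schwarz, Lemma~\ref{lem:bern} applies conditionally with $\nu=\nu(\dot h^{\ell-1})$ and $\delta=C\nu(\xi^{\ell-1})+C\nu(\tilde\xi^{\ell-1})$. As $p/d=d^{-\beta}$, a second use of Cauchy--Schwarz yields
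\[
\nn{(\Delta\odot\W^\ell\dot h^{\ell-1})(t)}^2\lesssim\|(\delta+d^{-\beta})\nu^2\|_{L^p}\lesssim\big(U_\ell(t)^{1/2}+d^{-\beta}\big)Z_\ell(t).
\]
Iterating \eqref{eq:rec} with the help of \eqref{eq:lin},
\[
\nn{\omega^L(0)}^2\lesssim\sum_{\ell=1}^L\A^{L-\ell}\big[(U_\ell^{1/2}+d^{-\beta})Z_\ell\big](0).
\]
Jensen's inequality gives $\A^{L-\ell}[Z_\ell^{3/2}](0)\le\|z\|_3^3$ and $\A^{L-\ell}[U_\ell^{3/2}](0)\lesssim\|x-u\|_3^3+\|x'-u\|_3^3$. H\"older's inequality with exponents $3$ and $3/2$ completes the proof.
\end{proof}

For the rest of the section, fix $j\ge1$ and put $\eps_i=2^{-i}$. Fix also $\eps=\eps_I$, with $I\ge0$, such that
\begin{equation}\label{eq:eps}
\eps\ge\max\{j^{-1/D},\,d^{-1/m},\,d^{-\beta}\},\qquad\text{and put}\qquad\Psi(\eps)=\min\{\eps^3,\,\eps\,(d/j)^\beta\}.
\end{equation}
The next lemma divides a budget of $j$ dimensions among the color resolutions $\eps_i$.

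\begin{lemma}\label{lem:sum}
Suppose that $\err_{C\eps_i^{-m}R}(F^{(i)})^2\lesssim\eps_iR^{-\beta}$ for all $0\le i\le I$ and $R\ge1$. Then, for a larger constant $C$, we have $\err_{Cj}\big(\sum_iF^{(i)}\big)^2\lesssim j^{-\beta}+\Psi(\eps)$.
\end{lemma}

\begin{proof}
Let $\mu_i=\eps_i^{(1-m\beta)/\alpha}$, $\mu=\sum_i\mu_i$ and $R_i=1+j\eps_i^m\mu_i/\mu$. The total rank is $O(\eps^{-m}+j)=O(j)$. Since $m\beta\ne1$, the $\mu_i$ form a non-constant geometric sequence. The total error is therefore at most a constant times
\[
\sum_i\eps_i^{1/2}R_i^{-\beta/2}\le j^{-\beta/2}\mu^{\beta/2}\sum_i\mu_i^{1/2}\lesssim j^{-\beta/2}\max_i\mu_i^{\alpha/2}.
\]
Its square is $O(j^{-\beta}(1+\eps^{1-m\beta}))$. By \eqref{eq:eps} we have $\eps^{2+m\beta}=\eps^{D\beta}\ge j^{-\beta}$ and $\eps^{-m}\le d$, so $j^{-\beta}\eps^{1-m\beta}\le\Psi(\eps)$.
\end{proof}

We identify a color $y\in\R^m$ with the constant image of that color. With $y_t=X([t]_P)$ and $z_t=x_t-y_t$, the identity \eqref{eq:dd} splits the features as
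\begin{equation}\label{eq:split}
h^L(t)=F_t+G_t,\qquad F_t=\Phi(y_t),\qquad G_t=\mathcal J(x_t,y_t)z_t.
\end{equation}
The principal term $F$ sees one color per patch, and $G$ accounts for the variation within a patch.

\subsection{Principal term}

\begin{proposition}\label{prop:principal}
We have $\err_{Cj}(F)^2\lesssim j^{-\beta}+\Psi(\eps)$.
\end{proposition}

\begin{proof}
\textit{Step 1: Approximation in color.}
For $0\le i\le I$, let $(\chi_u)_{u\in\mathcal N_i}$ be the partition of unity of Lemma~\ref{lem:pu}. Define
\[
\Phi_i(y)=\sum_{u\in\mathcal N_i}\chi_u(y)\big(\Phi(u)+\mathcal J(u)(y-u)\big),\qquad r_i=\Phi-\Phi_i.
\]
We claim that, for all $y,y'\in\R^m$,
\begin{equation}\label{eq:ri}
\nn{r_i(y)}\lesssim\eps_i^{3/2}\jb y^3,\qquad\nn{r_i(y)-r_i(y')}\lesssim\eps_i^{1/2}\big(\jb y^3+\jb{y'}^3\big)|y-y'|.
\end{equation}
Write $r_i=\sum_u\chi_ur^u$, where $r^u(y)=\Phi(y)-\Phi(u)-\mathcal J(u)(y-u)$. Then $r^u(u)=0$ and
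\[
r^u(y)-r^u(y')=(\mathcal J(y,y')-\mathcal J(u))(y-y').
\]
If $\chi_u(y)>0$, then $|y-u|\lesssim\eps_i\jb y^2$. Since $\eps_i\ge d^{-\beta}$, Lemma~\ref{lem:smooth}(b) gives the first bound in \eqref{eq:ri}. This implies the second bound when $|y-y'|>\eps_i$. When $|y-y'|\le\eps_i$, write
\[
r_i(y)-r_i(y')=\sum_u\big(\chi_u(y)-\chi_u(y')\big)r^u(y)+\sum_u\chi_u(y')\big(r^u(y)-r^u(y')\big).
\]
Only $O(1)$ nodes contribute, and all are within $O(\eps_i\jb y^2)$ of both $y$ and $y'$. Each $\chi_u$ is $O(1/\eps_i)$-Lipschitz, so Lemma~\ref{lem:smooth}(b) bounds both sums as claimed.

\medskip\noindent\textit{Step 2: Approximation in position.}
Put $F^{(0)}_t=\Phi_0(y_t)=\Phi(0)+\mathcal J(0)y_t$ and $F^{(i)}_t=(\Phi_i-\Phi_{i-1})(y_t)$ for $1\le i\le I$. Given $R\ge1$, replace $y_t$ in $F^{(i)}_t$ by $y'_t=X([[t]_P]_R)$. The coordinates of the resulting family are linear combinations of the functions $\chi_u(X(t'))$ and $\chi_u(X(t'))X_e(t')$, where $\chi_u$ belongs to level $i$ or $i-1$ and $t'$ is a corner of $\G_R$. Its rank is thus $O(\eps_i^{-m}R)$. By \eqref{eq:ri}, or by Lemma~\ref{lem:smooth}(a) when $i=0$, the squared error is at most a constant times
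\[
\eps_i\max_t\E\big[(\jb{y_t}^6+\jb{y'_t}^6)|y_t-y'_t|^2\big]\lesssim\eps_iR^{-\beta}.
\]
Here we used \eqref{eq:mom} and \eqref{eq:incr}. Hence Lemma~\ref{lem:sum} applies to $\sum_iF^{(i)}$.

\medskip\noindent\textit{Step 3: The remainder.}
It remains to approximate $r_I(y_t)$. By \eqref{eq:ri}, replacing it by zero has squared error $O(\eps^3)$, which suffices if $j<d$. If $j\ge d$, we may instead replace $y_t$ by $y'_t$ with $R=j/d$. This leaves at most $4Rd=4j$ distinct coordinates and has squared error $O(\eps(d/j)^\beta)$. The better choice gives $O(\Psi(\eps))$.
\end{proof}

\subsection{Sub-leading terms and variation within a patch}

\begin{proposition}\label{prop:patch}
We have $\|G\|_*^2\lesssim P^{-\beta}$. If $X$ has regular increments and $\eps\ge P^{-\beta/2}$, then $\err_{Cj}(G)^2\lesssim j^{-\beta}+\Psi(\eps)$.
\end{proposition}

\begin{proof}
For $|s|\le Lq$, the pixel $t+s$ is within $(L+1)q$ of $[t]_P$. So $\E\|z_t\|_2^2\lesssim P^{-\beta}$ by \eqref{eq:incr}, and Lemma~\ref{lem:smooth}(a) gives the first claim.

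Assume now that the increments are regular, so that $\E\|z_t\|_3^3\lesssim P^{-3\beta/2}$. Let $u_i=u_i(y_t)$ be the node from Lemma~\ref{lem:pu}, and decompose $G=\sum_{i=0}^IG^{(i)}+G'$ with
\[
G^{(0)}_t=\mathcal J(0)z_t,\qquad G^{(i)}_t=(\mathcal J(u_i)-\mathcal J(u_{i-1}))z_t,\qquad G'_t=(\mathcal J(x_t,y_t)-\mathcal J(u_I))z_t.
\]

\noindent\textit{Step 1: The terms $G^{(i)}$.}
Given $R\ge1$, replace $z_t$ by $\tilde z_t$, where $\tilde z_t=0$ if $R<P$, and $\tilde z_t(s)=X([t+s]_R)-y_t$ if $R\ge P$. In the latter case, as $t$ runs through one box of $\G_P$ and $|s|\le Lq$, the corner $t'=[t+s]_R$ takes $O(R/P)$ values. The coordinates of the approximation on that box are linear combinations of the functions
\[
\mathbf 1\{u_{i'}(y_t)=u\}\,(X(t')-y_t)_e,\qquad i'\in\{i-1,i\},\ i'\ge0,\quad u\in\mathcal N_{i'},\quad e\le m.
\]
Summing over the boxes, the rank is $O(\eps_i^{-m}R)$. In both cases $\E\|z_t-\tilde z_t\|_3^3\lesssim R^{-3\beta/2}$. Since $|u_i-u_{i-1}|\lesssim\eps_i\jb{y_t}^2$, Lemma~\ref{lem:smooth} and H\"older's inequality bound the squared error by a constant times
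\[
\eps_i\max_t\E\big[\jb{y_t}^2\|z_t-\tilde z_t\|_3^2\big]\lesssim\eps_iR^{-\beta}.
\]
Hence Lemma~\ref{lem:sum} applies to $\sum_iG^{(i)}$.

\medskip\noindent\textit{Step 2: The term $G'$.}
Let $\delta_t=\eps\jb{y_t}^2+\|z_t\|_3$. Then $\E\delta_t^3\lesssim\eps^3$, because $\eps\ge P^{-\beta/2}$. By Lemma~\ref{lem:smooth}(b),
\[
\E\nn{G'_t}^2\lesssim\E\big[\delta_t\|z_t\|_3^2\big]\lesssim\eps P^{-\beta}.
\]
If $t$ and $t'$ lie in one box of $\G_P$, then $y_t=y_{t'}$, and \eqref{eq:dd} gives $G'_t-G'_{t'}=(\mathcal J(x_t,x_{t'})-\mathcal J(u_I))(x_t-x_{t'})$. Hence
\[
\E\nn{G'_t-G'_{t'}}^2\lesssim\E\big[(\delta_t+\delta_{t'})\|x_t-x_{t'}\|_3^2\big]\lesssim\eps\,(|t-t'|^2/v)^\beta.
\]
If $j/d\ge P$, the common refinement of $\G_P$ and $\G_{j/d}$ has $O(j/d)$ boxes. Replacing $G'$ on each of them by its value at one pixel gives rank $O(j)$ and squared error $O(\eps(d/j)^\beta)$. If $j/d<P$, we replace $G'$ by zero. In both cases,
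\[
\err_{Cj}(G')^2\lesssim\eps\min\{P^{-\beta},(d/j)^\beta\}\le\Psi(\eps).\qedhere
\]
\end{proof}

\section{Gaussian case: high Hermite degrees}

We now show that the factors $\Gamma_j$ and $\Pi_j$ are really present. In this section the network is a Gaussian ReLU network. The image $X$ is centered, Gaussian and shift invariant, with $\E|X(0)|^2\lesssim1$ and $S(0)\succeq c\,\Id$. We do not assume \eqref{eq:spec}.

Let $w_a=(W^1_{aes})_{e,s}$ be the filter of channel $a$ in the first layer, and define $\hat w_a(k)\in\mathbb C^m$ by $\hat w_a(k)_e=(q\sqrt m)^{-1}\sum_sW^1_{aes}e^{2\pi\mathrm i\,k\cdot s/N}$. The pre-activations of the neurons $\nu=(a,t)$ and $\nu'=(a',t')$ have covariance
\begin{equation}\label{eq:V}
\V(\nu,\nu')=\sum_k\hat w_a(k)^\top S(k)\,\overline{\hat w_{a'}(k)}\;e^{2\pi\mathrm i\,k\cdot(t-t')/N}.
\end{equation}
We write $\sigma_a^2=\V(\nu,\nu)=w_a^\top\Sig w_a$, where $\Sig$ is the normalized covariance of one patch. Its trace is of order one. The term $k=0$ shows that $\lambda_m(\Sig)\gtrsim1$.

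We say that $X$ \emph{contains a band} $(R,\eta)$ if there is a set $\mathcal B=-\mathcal B$ of at least $R$ frequencies on which $S(k)\succeq2\eta|\mathcal B|^{-1}\Id$. The property persists when $\eta$ is decreased. Replacing $S(k)$ by $\eta|\mathcal B|^{-1}\mathbf 1_{\mathcal B}(k)\Id$ in \eqref{eq:V} defines a real matrix $\V_1$ with $0\preceq\V_1\preceq\frac12\V$. Since $\E|\hat w_a(k)|^2=1$ and $\E|\hat w_a(k)|^4\le3$, Parseval's identity gives, for all $a$ and $a'$,
\begin{equation}\label{eq:V1}
\E\,\V_1(\nu,\nu)=\eta,\qquad\frac1{v^2}\sum_{t,t'}\E\,\V_1(\nu,\nu')^2\le\frac{3\eta^2}R.
\end{equation}

\begin{proposition}\label{prop:hermite}
There is a constant $c_*\in(0,1]$ with the following property. Suppose that $X$ contains a band $(R,\eta)$, let $n\ge1$ be an integer, and put $M_n=\det(\Id+c_*n\Sig)^{1/2}$. With probability at least $1-e^{-cd}$,
\[
T_j(\K^1)\gtrsim n^{-1/2}\min\{\eta,1/n\}\qquad\text{for all }j\le cR\min\{d,M_n\}.
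\]
\end{proposition}

\begin{proof}
Decreasing $\eta$, we may assume that $\eta\le1/n$. Put $\tau=\eta n^{-1/2}$. We construct a matrix below $\K^1$ with trace of order $\tau$ and a small Frobenius norm.

\medskip\noindent\textit{Step 1: The comparison matrix.}
Let $\varphi$ be the standard Gaussian density, let $\he_l$ be its orthonormal polynomials, and put $\theta_a=-b^1_a/\sigma_a$. Two integrations by parts show that, for $l\ge1$, the coefficient of $\he_{l+1}$ in $y\mapsto f(b^1_a+\sigma_ay)$ is
\[
\frac{\sigma_a\,\omega_l(\theta_a)}{\sqrt{l+1}},\qquad\text{where}\qquad\omega_l(\theta)=\frac{\varphi(\theta)\,\he_{l-1}(\theta)}{\sqrt l}.
\]
Put $\rho_1=\V_1/(\sigma_a\sigma_{a'})$ and $\rho_0=(\V-\V_1)/(\sigma_a\sigma_{a'})$. Mehler's formula expands $dv\,\K^1$ in entrywise powers of $\rho_0+\rho_1$. By the Schur product theorem, each term in the binomial expansion of these powers gives a positive semidefinite matrix. We keep only the terms $(l+1)\rho_0^l\rho_1$ with $n\le l\le2n$, and obtain
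\[
\K^1\succeq\frac1{dv}\,\V_1\odot\Xi,\qquad\Xi(\nu,\nu')=\sum_{l=n}^{2n}\omega_l(\theta_a)\,\omega_l(\theta_{a'})\,\rho_0(\nu,\nu')^l.
\]
Call a channel \emph{good} if $|b^1_a|\le1$, $c\le\sigma_a\le C$ and $c\eta\le\V_1(\nu,\nu)\le C\eta$. A nonzero positive semidefinite quadratic form $Z$ in a Gaussian vector satisfies $\prob(Z\le\delta\,\E Z)\le\sqrt{e\delta}$. Together with Markov's inequality, this shows that for suitable constants each channel is good with probability at least $1/2$. Let $\B$ be the principal submatrix of $(dv)^{-1}\V_1\odot\Xi$ on the good channels. Then $T_j(\K^1)\ge T_j(\B)$.

\medskip\noindent\textit{Step 2: The trace.}
On a good channel, $|\theta_a|\lesssim1$ and $1\ge\rho_0(\nu,\nu)\ge\max\{\frac12,1-C/n\}$. By Lemma~\ref{lem:hermite}, $\Xi(\nu,\nu)\asymp n^{-1/2}$. So each good channel contributes an amount of order $\tau/d$ to $\tr\B$, and $\E\tr\B\gtrsim\tau$.

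\medskip\noindent\textit{Step 3: The Frobenius norm.}
On good channels $|\Xi|\lesssim n^{-1/2}$. By \eqref{eq:V1}, the entries with $a=a'$ contribute $O(\tau^2/(Rd))$ to $\E\|\B\|_F^2$.

Let $a\ne a'$ and fix $t,t'$. Condition on $(w_a,b^1_a)$, with $a$ good. We first integrate over $b^1_{a'}$, on which $\rho_0$ and $\V_1$ do not depend. If $\sigma_{a'}\le C$, then $\theta_{a'}$ has a bounded density, and the orthonormality of the $\he_l$ gives
\[
\E_{b^1_{a'}}\Xi^2\lesssim\int_\R\Xi^2\,\mathrm d\theta_{a'}\lesssim\sum_{l=n}^{2n}\frac{\omega_l(\theta_a)^2}l\,\rho_0^{2l}\lesssim n^{-3/2}\rho_0^{2n}.
\]
Next we integrate over $w=w_{a'}$. The entry $(\V-\V_1)(\nu,\nu')$ is linear in $w$, say equal to $\sigma_a\xi^\top w$. Since $|\rho_0|\le1$ for every $w$, the matrix $\Sig'=\Sig-\xi\xi^\top$ is positive semidefinite. Moreover $1-\rho_0^2=w^\top\Sig'w/\sigma_{a'}^2$. For a suitable $c_*$, on the event $\sigma_{a'}\le C$ we therefore have $\rho_0^{2n}\le\exp(-\frac12c_*n\,w^\top\Sig'w)$.

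Tilting the law of $w$ by this factor gives a centered Gaussian law with a smaller covariance. As $\V_1(\nu,\nu')$ is linear in $w$,
\[
\E_w\Big[e^{-\frac12c_*nw^\top\Sig'w}\,\V_1(\nu,\nu')^2\Big]\le\det(\Id+c_*n\Sig')^{-1/2}\,\E_w\V_1(\nu,\nu')^2.
\]
By interlacing, $\det(\Id+c_*n\Sig')\ge M_n^2/(1+c_*n\|\Sig\|)\gtrsim M_n^2/n$. So by \eqref{eq:V1}, the entries with $a\ne a'$ contribute $O(\tau^2/(RM_n))$. Altogether,
\[
\E\|\B\|_F^2\lesssim\frac{\tau^2}{R\min\{d,M_n\}}.
\]

\noindent\textit{Step 4: Concentration.}
We have $T_j(\B)\ge\tr\B-\sqrt j\,\|\B\|_F$. Hence $\E\,T_j(\B)\gtrsim\tau$ for $j=\lfloor cR\min\{d,M_n\}\rfloor$ with $c$ small. By interlacing, deleting one channel lowers $T_j(\B)$ by an amount between zero and its contribution to the trace. So $T_j(\B)$ has differences $O(\tau/d)$ in each of the $d$ independent channels, and McDiarmid's inequality completes the proof.
\end{proof}

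\begin{lemma}\label{lem:det}
We have $M_n\gtrsim n^{m/2}$. If $X$ contains a band $(UP,\eta)$ and $n\ge U/\eta$, then $M_n\ge e^{c_*U/4}$.
\end{lemma}

\begin{proof}
The first bound follows from $\lambda_m(\Sig)\gtrsim1$. For the second, write $\V_1(\nu,\nu)=w_a^\top\Sig_1w_a$. Then $\Sig_1\preceq\Sig$ and $\tr\Sig_1=\eta$. Since $\sum_k|\hat w_a(k)|^2=P|w_a|^2/m$, we also have $\|\Sig_1\|\le\eta/U$. The eigenvalues of $c_*(U/\eta)\Sig_1$ thus lie in $[0,1]$ and sum to $c_*U$. It remains to use $\log(1+x)\ge x/2$ on $[0,1]$.
\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
\textit{Upper bounds.}
The function $\Psi$ is increasing, satisfies $\Psi(2\eps)\le8\Psi(\eps)$, and has the values
\[
\Psi(d^{-\beta})\le j^{-\beta},\qquad\Psi\big(\max\{j^{-1/D},d^{-1/m}\}\big)=j^{-\beta}\Gamma_j,\qquad\Psi(P^{-\beta/2})=j^{-\beta}\Pi_j.
\]
Take the smallest dyadic $\eps$ allowed by \eqref{eq:eps}. Then \eqref{eq:split} and Propositions~\ref{prop:principal} and~\ref{prop:patch} give
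\[
\err_{Cj}(h^L)^2\lesssim j^{-\beta}(1+\Gamma_j)+P^{-\beta}.
\]
With regular increments, we require also $\eps\ge P^{-\beta/2}$, and obtain $\err_{Cj}(h^L)^2\lesssim j^{-\beta}(1+\Gamma_j+\Pi_j)$. Next, Lemma~\ref{lem:smooth}(a) gives $\|h^L\|_*\lesssim1$. It also gives $\err_{4j}(h^L)^2\lesssim(d/j)^\beta$: for $j\ge d$, replace $h^L(t)$ by $h^L([t]_{j/d})$, and for $j<d$, replace it by zero.

Each of these bounds changes by a bounded factor when $j$ is doubled. So we may replace $Cj$ and $4j$ by $j$, using $\|h^L\|_*\lesssim1$ for bounded $j$. By \eqref{eq:ey} and Markov's inequality, $T_j(\K)\le e\,\err_j(h^L)^2$ with probability at least $1-e^{-p}$. A union bound over $j=0$ and the powers of two below $dv$, together with the monotonicity of $T_j$, proves the trace bound, (i) and (ii).

\medskip\noindent\textit{Lower bound.}
Let $j\le v/2$. Proposition~\ref{prop:lower} gives $T_j(\K)\ge j\lambda_{2j}(\K)\gtrsim j^{-\beta}$, and reduces the other two terms to lower bounds for $T_{Cj}(\K^1)$. For $1\le R\le v$, the smallest ball $\{|k|\le r\}$ with at least $R$ points shows that $X$ contains a band $(R,cR^{-\beta})$.

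For the term $\Gamma_j$, let $M=\min\{d,j^{m/D}\}$. We may assume that $M$ exceeds a large constant, since otherwise $\Gamma_j\lesssim1$. Take $n=\lceil M^{2/m}\rceil$, so that $M_n\gtrsim M$ by Lemma~\ref{lem:det}. Take $R=C'j/M\in[1,v]$ with $C'$ large. Then $\eta\asymp(M/j)^\beta$, and $(M/j)^\beta\le M^{-2/m}\asymp1/n$ because $M\le j^{m/D}$. Proposition~\ref{prop:hermite} gives
\[
T_{Cj}(\K^1)\gtrsim M^{-1/m}(M/j)^\beta=j^{-\beta}\Gamma_j.
\]

For the term $\Pi_j$, let $M=\min\{d,j/P\}$, which we may again assume to be large. Put $U=(4/c_*)\log M$. Then $1\le U\le M\le q^2$, so $X$ contains a band $(UP,c(UP)^{-\beta})$. Lemma~\ref{lem:det} provides an integer $n\asymp U^\alpha P^\beta$ with $M_n\ge M$. Now use the band with $R=C'j/M$. As $(M/j)^\beta\le P^{-\beta}$, we have $\min\{\eta,1/n\}\gtrsim U^{-\alpha}(M/j)^\beta$. Proposition~\ref{prop:hermite} gives
\[
T_{Cj}(\K^1)\gtrsim U^{-3\alpha/2}P^{-\beta/2}(M/j)^\beta=U^{-3\alpha/2}j^{-\beta}\Pi_j.
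\]
Since $U\lesssim\log(j+1)$, a union bound over $j$ proves (iii).
\end{proof}

To pass from tail sums to eigenvalues, we use
\begin{equation}\label{eq:convert}
\frac{T_j(\K)-T_i(\K)}i\le\lambda_j(\K)\le\frac{2\,T_{\lfloor j/2\rfloor}(\K)}j,\qquad i>j.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:lower}. Since $\beta<1/m$, we have $\Gamma_j\le1$. Moreover $P^{-\beta}\le j^{-\beta}$ for $j\le P$, and $\Pi_j\le1$ if $j\le P^{3/2}$ or $d\le\sqrt P$. In each case Theorem~\ref{thm:tail} gives $T_j(\K)\lesssim(j+1)^{-\beta}$ for $0\le j\le J$. Now apply \eqref{eq:convert}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
(a) In this range $\Pi_j\le1\le\Gamma_j$, so Theorem~\ref{thm:tail} gives $T_j(\K)\asymp j^{-\beta}\Gamma_j$. The upper bound follows from \eqref{eq:convert}. For the lower bound, by Proposition~\ref{prop:lower} we may assume that $\Gamma_j$ exceeds a large constant. For an integer $A\ge2$, we have $\Gamma_{Aj}\le A^{\beta-3/D}\Gamma_j$ and $\Pi_{Aj}\le A^\beta$. Hence
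\[
T_{Aj}(\K)\lesssim j^{-\beta}\big(A^{-3/D}\Gamma_j+1\big).
\]
This is at most $\frac12T_j(\K)$ if $A$ is a large constant, and \eqref{eq:convert} applies.

For the other two parts we use the following consequence of \eqref{eq:convert}. Suppose that $T_i(\K)\lesssim\Theta\,i^{-\beta}$ for all $i$, and that $T_j(\K)\gtrsim\Theta\,j^{-\beta}/A$ for some $A\ge1$. Taking $i=\lceil CA^{1/\beta}\rceil j$ gives
\begin{equation}\label{eq:convert2}
\lambda_j(\K)\gtrsim\Theta\,j^{-\alpha}A^{-1-1/\beta}.
\end{equation}

(b) If $d\le\sqrt P$, the claim follows from Proposition~\ref{prop:lower}. Otherwise, by Theorem~\ref{thm:tail}(ii) and (iii), we may apply \eqref{eq:convert2} with $\Theta=(d/\sqrt P)^\beta\asymp(j/P^{3/2})^\beta$ and $A=\log^{3\alpha/2}(j+2)$.

(c) Let $U=C\log d$, so that $U\le d\le q^2$ for large $d$. Let $\mathcal B$ be the smallest ball with at least $UP$ frequencies. Take centered, shift-invariant Gaussian images $X'$ and $Z$ with power spectra $(1+|k|)^{-2\alpha}\Id$ and $|\mathcal B|^{-1}\mathbf 1_{\mathcal B}(k)\Id$, and a Bernoulli variable $\xi$ with mean $(UP)^{-\beta}$, all independent. Put $X=X'+\xi Z$.

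The term $\xi Z$ adds at most $(UP)^{-\alpha}\Id$ to the power spectrum, and only on $\mathcal B$, so \eqref{eq:spec} holds. Given $\xi$, the image is Gaussian with bounded variance, so \eqref{eq:mom} holds.

Let $\tilde\K$ be the feature matrix for the input $X'+Z$. Then $\K\succeq(UP)^{-\beta}\tilde\K$. The image $X'+Z$ contains the band $(UP,\frac12)$. With $n=\lceil2U\rceil$, Lemma~\ref{lem:det} gives $M_n\ge d$ if the constant in $U$ is large. Propositions~\ref{prop:lower} and~\ref{prop:hermite} then give $T_j(\tilde\K)\gtrsim U^{-3/2}$. Therefore
\[
T_j(\K)\gtrsim P^{-\beta}U^{-\beta-3/2}\asymp d^\beta j^{-\beta}U^{-\beta-3/2}.
\]
By the second bound in Theorem~\ref{thm:tail}(i), we may apply \eqref{eq:convert2} with $\Theta=d^\beta\asymp(j/P)^\beta$ and $A=U^{\beta+3/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trained}]
Choose $i$ with $j^{-1/D}\le\eps_i<2j^{-1/D}$, and put $R=\eps_i^{-2/\beta}\le P$. Consider a box of $\G_R$ with corner $t$. Overwrite $X$ by the color $u=u_i(X(t))$ at all pixels within distance $Lq$ of this box. This changes $O(v/R)$ pixels, each by $O(\eps_i^2)$ in mean square, and turns the features on the box into $\Phi(u)$. We apply the Lipschitz bound to each box separately and sum. The features are thus approximated, with normalized squared error $O(\mathsf L^2\eps_i^2)$, by linear combinations of the $O(R\eps_i^{-m})=O(j)$ functions $\mathbf 1\{u_i(X(t))=u\}$. Hence $T_{Cj}(\K)\lesssim\mathsf L^2j^{-2/D}$. Comparison with the zero image gives $T_1(\K)\lesssim\mathsf L^2$, which covers the bounded indices.
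\end{proof}

\appendix
\section{Concentration inequalities}

McDiarmid's inequality \cite[Theorem 2.9.1]{vershynin} concerns a function of $d$ independent variables that changes by at most $B/d$ when one variable is changed. It states that such a function deviates from its mean by $sB$ in a given direction with probability at most $e^{-2ds^2}$.

\begin{lemma}\label{lem:vc}
Let $\zeta_1,\dots,\zeta_d$ be independent random points in $\R^r$. With probability at least $1-e^{-2ds^2}$, every union $\Omega$ of four half-spaces satisfies
\[
\Big|\frac1d\sum_a\big(\mathbf 1\{\zeta_a\in\Omega\}-\prob(\zeta_a\in\Omega)\big)\Big|\le C\sqrt{r/d}+s.
\]
\end{lemma}

\begin{proof}
This class of sets has VC dimension $O(r)$, so the expected supremum is $O(\sqrt{r/d})$ by \cite[Theorem 8.3.23]{vershynin}. That theorem is stated for i.i.d.\ points, but its proof, by symmetrization and chaining conditionally on the points, uses only independence. Now apply McDiarmid's inequality.
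\end{proof}

\begin{lemma}\label{lem:bern}
Let $B\ge1$. Let the pairs $(\Delta_a,Y_a)$, $a\le d$, be independent, with $|\Delta_a|\le B$ and $\E[\Delta_a^2Y_a^{2i}]\le\delta\,i!\,(B\nu^2)^i$ for all integers $i\ge1$. Then, for $r\ge1$,
\[
\Big\|\frac1d\sum_a\Delta_a^2Y_a^2\Big\|_{L^r}\le CB^3\Big(\delta+\frac rd\Big)\nu^2.
\]
\end{lemma}

\begin{proof}
We may assume that $\nu>0$. The variables $Z_a=\Delta_a^2Y_a^2/(2B^3\nu^2)$ satisfy $\E Z_a^i\le\delta\,i!\,2^{-i}$, so $\E e^{Z_a}\le1+\delta\le e^\delta$. Hence $\prob(\frac1d\sum_aZ_a>\delta+s)\le e^{-ds}$ for $s\ge0$. Integrating this tail gives the claim.
\end{proof}

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:pu}
For each $i\ge0$, there are a set $\mathcal N_i\subset\R^m$ of $O(\eps_i^{-m})$ nodes and functions $\chi_u\ge0$, $u\in\mathcal N_i$, with the following properties. They sum to one, each is $O(1/\eps_i)$-Lipschitz, at most $2^m$ are nonzero at any point, and
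\[
\chi_u(y)>0\quad\Longrightarrow\quad|y-u|\lesssim\eps_i\jb y^2.
\]
Moreover $\mathcal N_0=\{0\}$. We write $u_i(y)$ for the first node, in a fixed order, with $\chi_u(y)>0$.
\end{lemma}

\begin{proof}
By taking products, it suffices to treat $m=1$. The map $\vartheta(y)=y/\jb y$ is a $1$-Lipschitz bijection from $\R$ onto $(-1,1)$. Let $\mathcal N_i=\vartheta^{-1}(\eps_i\mathbb Z)$. Let $\chi_u$ be the piecewise linear hat functions in the variable $\vartheta(y)$, extended as constants beyond the extreme nodes. Only the displayed implication needs proof.

If $\chi_u(y)>0$, then $|\vartheta(y)-\vartheta(u)|\le\eps_i$, and $y$ and $u$ do not have opposite signs. Since $1/\jb u=1-|\vartheta(u)|\ge\eps_i$, we get $1/\jb y\le2/\jb u$. Thus $|y-u|=|\vartheta(y)-\vartheta(u)|\jb y\jb u\le2\eps_i\jb y^2$.
\end{proof}

\begin{lemma}\label{lem:hermite}
Uniformly for $n\ge1$ and $\theta$ in a compact set, $\sum_{l=n}^{2n}\omega_l(\theta)^2\asymp n^{-1/2}$.
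\end{lemma}

\begin{proof}
By \cite[\S8.22]{szego}, uniformly on compact sets as $l\to\infty$,
\[
\he_l(\theta)=\Big(\frac2{\pi l}\Big)^{1/4}e^{\theta^2/4}\Big(\cos\big(\sqrt l\,\theta-\tfrac{l\pi}2\big)+o(1)\Big).
\]
The phases for consecutive $l$ differ by $\pi/2+o(1)$, so $\he_{l-1}(\theta)^2+\he_l(\theta)^2\asymp l^{-1/2}$ for large $l$. The same holds for bounded $l\ge1$, because consecutive Hermite polynomials have no common zero. Summing over $l$ proves the lemma.
\end{proof}

\end{document}
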